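# How far can higher-order TC and DC kernels be improved? Exact error limits for locally stationary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuned-correlated (TC) and diagonal-correlated (DC) kernels, their higher-order extensions and the stable spline kernel are each the product of an exponential envelope and a stationary kernel. We determine the best accuracy that can be obtained by designing the stationary part. We consider a fixed stable rational system with poles of at least two different moduli, $N$ open-loop data, a well-conditioned input, and envelopes with a single decay rate bounded away from one. The kernel may depend on the true system, but not on the noise. The smallest mean squared error of the fitted output is asymptotic to $\Gamma\sigma^2\log N/(2N)$, and we compute $\Gamma$. For the TC and DC extensions of order $o(\log N)$, $\Gamma=1/\log(1/\rho)$, where $\rho$ is the dominant pole modulus; the diagonal kernel has the same constant. The best kernels whose inverse has bandwidth $o(\log N)$ halve it. With an arbitrary stationary part, $\Gamma$ is the optimal value of a family of linear programs for Green potentials on a circle. This value is strictly smaller still, but it is positive, so no such kernel attains the parametric rate $1/N$.

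## 1 Introduction

Prediction error methods (PEM) identify a rational system of known order with a mean squared error of order $1/N$, see [1]. Kernel-based methods [2, 3] avoid the selection of the order by modeling the impulse response as a Gaussian process. Their accuracy then rests on the covariance function, or kernel.

The most common kernels are the tuned-correlated (TC), diagonal-correlated (DC) and stable spline (SS) kernels. Building on the filter-based approach of [4], Zorzi [5] introduced TC and DC kernels of any order $\delta$. He proved that their inverses have bandwidth $\delta$ and that they are exponentially convex locally stationary (ECLS). Raising the order thus reshapes the spectrum of a stationary factor, and his simulations show that this can improve the fit. The same factor is the object of the design methods in [6, 7]. In particular, [7] recommends matching its spectrum to the true system.

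It is natural to ask where this line of improvement ends. Among all kernels the optimal one is $gg^\top$, where $g$ is the true impulse response [3], but it is not ECLS in general. Minimax lower bounds for exponentially decaying impulse responses are given in [8], and optimality results for Laguerre models in [9]. These are worst-case statements over classes of systems, so they do not constrain a kernel tailored to one system. We know of no earlier lower bound for a single system that covers all stationary parts.

In this paper we find the exact limit, to first order in $N$, at three levels: the kernels of [5], ECLS kernels with a narrowly banded inverse, and all ECLS kernels. The precise assumptions are in Section 2. For a system with poles $0.8$ and $0.9$, the three constants are approximately $9.49$, $4.75$ and $0.59$. The main difficulty is that a tailored kernel can make the biases of different modes cancel. Such cancellations enter the optimal constant, and the lower bound has to account for them exactly.

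Section 2 introduces the estimator and the kernels, and Section 3 states the results. Section 4 removes the input from the problem. Section 5 proves the lower bounds, and Section 6 constructs kernels attaining them. Section 7 concludes.

*Notation.* A square summable sequence $(h_1,h_2,\ldots)$ is identified with $h(z)=\sum_t h_tz^{t-1}$ in the Hardy space $H^2$, whose norm is $\|\cdot\|$. The coefficient of $z^k$ is $[h]_k$. We write $k_\zeta(z)=1/(1-\bar\zeta z)$ and $\varphi_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$. A Blaschke product is a finite product of factors $\varphi_\zeta$. For a positive measure $\mu$, $|\mu|$ is its mass, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ refer to $L^2(\mu)$. The uniform probability on the circle $|z|=r$ is $\omega$. For a polynomial $a$, $\mathcal F_a$ is the infinite lower triangular Toeplitz matrix whose first column holds the coefficients of $a$.

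## 2 Kernel-based estimation

Consider the model
$$y(t)=\sum_{k\ge1}g_k\,u(t-k)+e(t),\qquad t=1\ldots N,$$
or $y=\mathcal Ag+e$. The noise is white and Gaussian with variance $\sigma^2$. The input is treated as fixed, with $u(t)=0$ for $t\le0$.

**Assumption 1.** The transfer function $G(z)=\sum_tg_tz^{-t}$ is real, rational and stable, of degree $d$. The largest and smallest moduli of its poles, $\rho$ and $\rho_0$, are different. Multiple poles are allowed.

**Assumption 2.** There is $\chi=N^{o(1)}$, $\chi\geq1$, such that $\|\mathcal Ax\|^2\le\chi N\|x\|^2$ for all $x$, and $\|\mathcal Ax\|^2\ge N\|x\|^2/\chi$ for all $x$ supported on the first $\lceil\log^2N\rceil$ lags.

Assumption 2 holds for an impulse of energy $N$, and almost surely for white Gaussian noise independent of $e$.

Given a kernel $\mathcal K$ and $\lambda>0$, the estimator and its error are
$$\hat g=\lambda\mathcal K\mathcal A^\top(\lambda\mathcal A\mathcal K\mathcal A^\top+\sigma^2I)^{-1}y,\qquad \mathrm{MSE}(\lambda,\mathcal K)=\frac1N\,\mathbb E\|\mathcal A(\hat g-g)\|^2 .$$

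### 2.1 Three families of kernels

Fix any $\bar\beta\in(\rho^2,1)$. Write $r=\sqrt\beta$ and $\bar r=\sqrt{\bar\beta}$. All the kernels below have $0<\beta\le\bar\beta$.

- $\mathsf E$ is the family of ECLS kernels in the sense of [5], namely $[\mathcal K]_{t,s}=\beta^{(t+s)/2}W(t-s)$ with $W$ any real stationary covariance. It contains SS.

- $\mathsf B_\delta\subset\mathsf E$ consists of the kernels
$$\mathcal K_a=(\mathcal F_a^{-1})^\top\mathcal D^{-1}\mathcal F_a^{-1},\qquad \mathcal D=\operatorname{diag}(\beta^{-1},\beta^{-2},\ldots).$$
Here $a$ is a real polynomial of degree at most $\delta$, with $a(0)=1$ and no zeros in $|z|\le r$. The stationary part is autoregressive, and the inverse $\mathcal F_a\mathcal D\mathcal F_a^\top$ has bandwidth $\delta$.

- $\mathsf T_\delta\subset\mathsf B_\delta$ consists of the kernels for which $a$ has no zeros in $|z|<1$.

Up to scaling, $\mathsf T_\delta$ contains the diagonal kernel, with $a=1$, and TC$\delta$, with $a=(1-z)^\delta$. It contains DC$\delta$, with $a=(1-z)^{\delta-1}(1-\alpha z)$ and $0\le\alpha\le1$. It also contains their high-frequency versions and, for $\delta\ge2$, the generalized-correlated kernel of [5].

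## 3 The best achievable error

For a positive measure $\nu$ on the circle $|z|=r$ and a number $\tau\ge0$, define
$$U^\nu(p)=\int\log\frac1{|\varphi_\zeta(p)|}\,d\nu(\zeta),\qquad V(p)=U^\nu(p)+2\tau\log\frac1{\max(r,|p|)} .$$
Thus $U^\nu$ is the Green potential of $\nu$ in the unit disc. Let
$$\Gamma_G=\inf\{\,|\nu|+\tau:\ 0<r\le\rho,\ \ V(p)\ge1\text{ at every pole }p\text{ of }G\,\}.\tag{1}$$
For fixed $r$ this is a linear program. Informally, $\nu$ counts degrees of freedom spent on modes located on the circle, and $\tau$ counts those spent on the first lags.

**Theorem 3.1.** *Under Assumptions 1 and 2, for each of the following families,*
$$\inf_{\lambda>0,\ \mathcal K}\mathrm{MSE}(\lambda,\mathcal K)=(\Gamma+o(1))\,\frac{\sigma^2\log N}{2N}.$$

*(i) For $\mathsf T_{\delta_N}$ with $\delta_N=o(\log N)$, $\Gamma=1/\log(1/\rho)$. The same holds if an admissible $a$ is prescribed for each $N$ and only $\lambda,\beta$ are optimized.*

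*(ii) For $\mathsf B_{\delta_N}$ with $d\le\delta_N=o(\log N)$, $\Gamma=1/(2\log(1/\rho))$.*

*(iii) For $\mathsf E$, and for $\mathsf B_{\delta_N}$ with $\delta_N/\log N\to\infty$, $\Gamma=\Gamma_G$.*

The proof occupies Sections 4–6. The next result shows that the three constants are different and positive.

**Proposition 3.1.** *Under Assumption 1,*
$$\frac1{2\log(2/(\rho-\rho_0))}\le\Gamma_G<\frac1{2\log(1/\rho)} .$$
*Suppose moreover that all poles are real and nonnegative. Let $c\in(\rho_0,\rho)$ solve $\varphi_c(\rho)=-\varphi_c(\rho_0)=:\kappa$. If $\kappa\le c^2$, then $\Gamma_G=1/\log(1/\kappa)$.*

*Proof.* Let $\Delta=\rho-\rho_0$. For every $r$, some pole has $||p|-r|\ge\Delta/2$. At that pole $|\varphi_\zeta(p)|\ge\Delta/4\geq(\Delta/2)^2$ and $\max(r,|p|)\ge\Delta/2$. Hence $V(p)\le2(|\nu|+\tau)\log(2/\Delta)$, which is the lower bound.

For the upper bound take $r<\rho$ above all the other pole moduli, and $\tau=1/(2\log(1/r))$. Only the poles of modulus $\rho$ violate the constraint, by $x=1-\log\rho/\log r$. For each of them place an atom of mass $x/\log(1/\varphi_r(\rho))$ at $rp/|p|$. The total cost is at most
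$$\frac{1-x}{2\log(1/\rho)}+\frac{dx}{\log(1/\varphi_r(\rho))},$$
which is less than $1/(2\log(1/\rho))$ for $r$ close to $\rho$.

In the real case, an atom of mass $1/\log(1/\kappa)$ at $c$ is feasible. Conversely, take $p=\rho_0$ if $r\ge c$ and $p=\rho$ otherwise. Then $|\varphi_\zeta(p)|\ge\kappa$ on the circle and $\max(r,|p|)^2\ge c^2\ge\kappa$. Therefore $V(p)\le(|\nu|+\tau)\log(1/\kappa)$. ∎

Poles $0.8$ and $0.9$ give $c\approx0.858$ and $\kappa\approx0.185$, hence the values quoted in the Introduction. Since $\kappa\to0$ as $\rho_0\to\rho$, the ratio between the constants in (ii) and (iii) can be arbitrarily large.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $(\lambda,\mathcal K)$ be selected from the data, by any rule, out of a list of $N^{o(1)}$ candidates in the family. If the list does not depend on the noise, the resulting error is at least $(\Gamma-o(1))\sigma^2\log N/(2N)$.*

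*Proof.* For each candidate, $Z=\|\mathcal A(\hat g-g)\|/\sqrt N$ is a $\sigma/\sqrt N$-Lipschitz function of $e/\sigma$. The Gaussian Poincaré inequality gives $(\mathbb EZ)^2\ge\mathrm{MSE}-\sigma^2/N$. Gaussian concentration gives $\mathbb E\max(\mathbb EZ-Z)=o(\sqrt{\log N/N})$, where the maximum is over the list; see [10] for both facts. Now use $\mathbb E\min Z^2\ge(\mathbb E\min Z)^2$. ∎

**Remark 1.** Some condition on the pole moduli is necessary. If the poles are simple and share a positive modulus, a stationary part with spectral lines at their phases gives an error arbitrarily close to $d\sigma^2/N$.

## 4 Reduction to a problem without input

Put $\mathcal T=N\lambda\mathcal K/\sigma^2$. By Herglotz's theorem, the kernels in $\mathsf E$ correspond to the conjugation-symmetric finite positive measures $\mu$ on circles $|z|=r\le\bar r$, through
$$\langle\mathcal Th,f\rangle=\langle h,f\rangle_\mu,\qquad \mathcal T=\int k_\zeta k_\zeta^*\,d\mu(\zeta).$$
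This is the harmonic representation of [7]. For $\mathcal K_a$ we have $\mu=\lambda'\omega/|a|^2$, with $\lambda'>0$ arbitrary.

Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $\mathcal T$, and define
$$m(\mathcal T)=\#\{k:\xi_k>1\},\qquad b(\mathcal T)=\|(I+\mathcal T)^{-1}g\| .$$
Notice that
$$g=f_1+\mathcal Tf_2\quad\Longrightarrow\quad b(\mathcal T)\le\|f_1\|+\|f_2\|.\tag{2}$$

The second part of the next lemma is a variant of the Fisher–Micchelli description of $n$-widths [11], with the zeros kept on the circle. Its proof is the volume sampling argument of [12].

**Lemma 4.1.** *We have $\xi_{k+1}\le r^2\xi_k$. For every $n\ge0$ there is a Blaschke product $B$ of degree at most $n$, with zeros on $|z|=r$, such that $\|B\|_\mu^2\le(n+1)\xi_{n+1}$.*

*Proof.* Multiplication by $z$ preserves $\|\cdot\|$, multiplies $\|\cdot\|_\mu$ by $r$, and raises the codimension of a subspace by one. The min-max principle gives the first claim.

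If $\mu$ is supported on at most $n$ points, let $B$ vanish on them. Otherwise, let $e_n>0$ be the $n$-th elementary symmetric function of the eigenvalues. For $X=(\zeta_1,\ldots,\zeta_n)$, let $D(X)$ be the Gram determinant of the $k_{\zeta_i}$, and let $B_X=\prod_i\varphi_{\zeta_i}$. Fredholm's formula reads $n!\,e_n=\int D\,d\mu^n$. Moreover $D(X,\zeta)=D(X)|B_X(\zeta)|^2/(1-r^2)$.

The average of $\|B_X\|_\mu^2$ with weight $D\,d\mu^n$ is therefore $(1-r^2)(n+1)e_{n+1}/e_n$. Finally, $e_{n+1}/e_n\le\sum_{k>n}\xi_k\le\xi_{n+1}/(1-r^2)$. ∎

We shall often use the following consequence: replacing the threshold $1$ by $\theta$ changes $m(\mathcal T)$ by $O(1+|\log\theta|)$, uniformly over $\mathsf E$.

Let $S=\mathcal A/\sqrt N$ and $M=S\mathcal TS^*$. The bias-variance decomposition is
$$\mathrm{MSE}=b_S^2+\frac{\sigma^2}N\,m_S,\qquad b_S=\|(I+M)^{-1}Sg\|,\qquad m_S=\operatorname{tr}\,[M(I+M)^{-1}]^2.\tag{3}$$

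**Proposition 4.1.** *Consider a sequence of kernels in $\mathsf E$ for which $m_S$ or $m(\mathcal T)$ is $O(\log N)$. Then*
$$m_S=m(\mathcal T)+o(\log N),\qquad b(\mathcal T)\le N^{o(1)}b_S+N^{-1},\qquad b_S\le N^{o(1)}b(\mathcal T).$$

*Proof.* Let $n=\lceil C_1\log N\rceil$, with $C_1$ a large constant, and take $B$ from Lemma 4.1. Let $Q$ be the orthogonal projection onto $z^nBH^2$, and $\Pi=I-Q$. On the circle, $|h|^2\le\|h\|^2/(1-r^2)$. Hence, for $C_1$ large,
$$\|\mathcal T^{1/2}Q\|\le N^{-2}\xi_{n+1}^{1/2},\qquad\|Qg\|\le N^{-2}.$$

The range of $\Pi$ has the orthonormal basis $(1-|\zeta_j|^2)^{1/2}k_{\zeta_j}\prod_{i<j}\varphi_{\zeta_i}$, where $\zeta_j$ runs over the zeros of $z^nB$. These functions are bounded by $e^{O(n)}$ on $|z|=\bar r^{-1/2}$. By Cauchy's estimates, the tail beyond lag $\log^2N$ of a unit vector in this range has norm at most $1/N$. Assumption 2 then gives, for large $N$,
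$$\|S\Pi x\|\ge\|\Pi x\|/(2\sqrt\chi).\tag{4}$$

*Variance.* Write $S\mathcal T^{1/2}=S\Pi\mathcal T^{1/2}+SQ\mathcal T^{1/2}$ and compare singular values. The $k$-th eigenvalue of $M$ is at least $\xi_k/(9\chi)$ for $k\le n$, and at most $\chi\xi_k$ for all $k$. By the geometric decay of the $\xi_k$,
$$\min(m(\mathcal T),n)-o(\log N)\le m_S\le m(\mathcal T)+o(\log N).$$
For $C_1$ large, either hypothesis forces $m(\mathcal T)\le n$. This proves the first claim, and shows that $\|\mathcal T^{1/2}Q\|\le N^{-2}$.

*Bias.* Let $w=(I+M)^{-1}Sg$, $f_2=S^*w$ and $f_1=g-\mathcal Tf_2$. Then $Sf_1=w$ and $\|\mathcal T^{1/2}f_2\|\le\|Sg\|$, so $\|Qf_1\|=O(\sqrt\chi N^{-2})$. By (4), $\|\Pi f_1\|\le2\sqrt\chi\,(b_S+\sqrt\chi\|Qf_1\|)$. The second claim follows from (2).

Conversely, let $f=(I+\mathcal T)^{-1}g$. By (4) there is $x=\Pi x$ with $\Pi S^*Sx=\Pi f$ and $\|x\|\le4\chi\|f\|$. Then
$$Sg=Sf+S\mathcal T^{1/2}\,\mathcal T^{1/2}Q(f-S^*Sx)+MSx .$$
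The operators $(I+M)^{-1}$, $(I+M)^{-1}S\mathcal T^{1/2}$ and $(I+M)^{-1}M$ are contractions. This gives the third claim. ∎

It remains to find how large $m(\mathcal T)$ must be in order that $b(\mathcal T)\le e^{-L}$, as $L\to\infty$.

## 5 Lower bounds

Let $q$ be the monic denominator of $G$, and let $q_p=q/(z-p)$ for a pole $p$. Define
$$\Lambda(h)=\langle h,g\rangle=\frac1{2\pi i}\oint G(z)h(z)\,dz,$$
where the contour encloses the poles. By the residue theorem,
$$\Lambda(qh)=0,\qquad\Lambda(q_ph)=c_p\,h(p)\quad\text{with }c_p\ne0 .$$
For $f=(I+\mathcal T)^{-1}g$ we have
$$\Lambda(h)=\langle h,f\rangle+\langle h,f\rangle_\mu\qquad\text{for all }h\in H^2.\tag{5}$$

The next lemma is the key step. Part (a) bounds point evaluations at the poles, with a loss $r^{-n}$. Part (b) shows that this loss is paid for with $n$ degrees of freedom. Unless stated otherwise, constants depend only on $G$ and $\bar\beta$.

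**Lemma 5.1.** *Let $b(\mathcal T)\le\varepsilon=e^{-L}$, with $L$ large. There is an integer $0\le n=O(L)$ with the following properties.*

*(a) For every $\eta>0$, every pole with $||p|-r|\ge\eta$ and every $h\in H^2$,*
$$|h(p)|\le C_\eta\,\varepsilon\,(\|h\|+r^{-n}\|h\|_\mu).$$

*(b) $m(r^{2n}\mathcal T)+n\le m(\mathcal T)+O(\log L)$.*

*Proof.* Taking $h=f$ in (5) gives $\|f\|_\mu^2\le\|g\|\varepsilon$. Let $s=\|qf\|_\mu$, and let $n\ge0$ be the least integer with $r^ns\le\varepsilon$. Then $n=O(L)$.

To prove (a), apply (5) to $q_ph$. On the circle $|q_p|\le|q|/\eta$, so $|\langle q_ph,f\rangle_\mu|\le s\|h\|_\mu/\eta$, and (a) follows.

To prove (b), fix $J=O(\log L)$ with $J\ge d$ and $\bar r^{-2(J-1)}\ge L^{2d+3}$. If $n\le J+4d$ there is nothing to prove, so assume $n>J+4d$. In particular $s>\varepsilon r^{1-n}$.

By (5), $\langle qh,f\rangle_\mu=-\langle qh,f\rangle$. Since $\bar z=r^2/z$ on the circle, this implies
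$$|\langle z^jqh,\,z^kqf\rangle_\mu|\le C\,r^{2k}\varepsilon\|h\|\qquad\text{for }j\ge k+d .\tag{6}$$
We construct two subspaces on which $\|\cdot\|_\mu$ is large, and use (6) to combine them.

*First subspace.* The $n\times n$ Gram matrix in $L^2(\mu)$ of the functions $(z/r)^kqf/s$, $0\le k<n$, is Toeplitz. Its entries are $\gamma_{j-k}$, with $\gamma_0=1$. By (6) with $h=f$,
$$|\gamma_j|\le C\varepsilon^2/(r^js^2)\le Cr^{n-1}\qquad\text{for }d\le|j|<n .$$
Up to a matrix of norm $O(n\bar r^{\,n})$ and a matrix of rank at most $2d$, the Gram matrix is therefore a circulant. The eigenvalues of the circulant are the values of $\sum_{|j|<d}\gamma_jz^j$ at the $n$-th roots of unity.

Write
$$z^{d-1}\sum_{|j|<d}\gamma_jz^j=c_0\prod_i\frac{z-z_i}{\max(1,|z_i|)},$$
with fewer than $2d$ factors. One coefficient on the left equals $1$, so $|c_0|\ge4^{-d}$. Each factor has modulus at least $1/n$ at all $n$-th roots of unity, except at most one. Hence all but $2d$ singular values of the circulant are at least $(2n)^{-2d}$. Since $n>J$ is large, all but $4d$ eigenvalues of the Gram matrix are at least $\frac12(2n)^{-2d}$.

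Restricting the degree, we obtain a space $\mathcal P$ of polynomials of degree at most $n-J$, with $\dim\mathcal P\ge n-J-4d$, on which
$$\|Pqf\|_\mu^2\ge\tfrac12(2n)^{-2d}s^2r^{2(n-J)}\|P\|^2\ge L^2\varepsilon^2\|P\|^2 .$$

*Second subspace.* By Lemma 4.1, $r^{2n}\mathcal T$ has at least $m(r^{2n}\mathcal T)-O(\log L)$ eigenvalues above $L^2$. Intersect the span of their eigenvectors with $qH^2$, which has codimension $d$, and multiply by $z^n$. This gives a space $\mathcal V\subset z^nqH^2$, of dimension at least $m(r^{2n}\mathcal T)-O(\log L)$, on which $\|v\|_\mu^2\ge L^2\|v\|^2$.

*Combination.* Let $v\in\mathcal V$ and $P\in\mathcal P$. Since $|q|$ is bounded below on the unit circle, (6) gives $|\langle v,Pqf\rangle_\mu|\le C\varepsilon\|v\|\|P\|$. Also $\|Pqf\|\le C\sqrt n\,\varepsilon\|P\|$. Therefore
$$\|v+Pqf\|_\mu^2\ge(L^2-C)(\|v\|^2+\varepsilon^2\|P\|^2),$$
$$\|v+Pqf\|^2\le CL\,(\|v\|^2+\varepsilon^2\|P\|^2).$$
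The map $(v,P)\mapsto v+Pqf$ is thus injective, and $\|\cdot\|_\mu>\|\cdot\|$ on the nonzero elements of its range. The min-max principle gives $m(\mathcal T)\ge\dim\mathcal V+\dim\mathcal P$. ∎

**Proposition 5.1.** *Let $b(\mathcal T)\le e^{-L}$ with $L\to\infty$. Then $m(\mathcal T)\ge(\Gamma-o(1))L$ in each of the following cases:*

*(i) $\mathsf T_\delta$ with $\delta=o(L)$, and $\Gamma=1/\log(1/\rho)$;*

*(ii) $\mathsf B_\delta$ with $\delta=o(L)$, and $\Gamma=1/(2\log(1/\rho))$;*

*(iii) $\mathsf E$, and $\Gamma=\Gamma_G$.*

*Proof.* Write $m=m(\mathcal T)$. We may assume $m=O(L)$. Fix a small $\eta>0$, and call a pole *far* if $||p|-r|\ge\eta$. Let $n$ be given by Lemma 5.1.

*Case (iii).* Let $m'=m(r^{2n}\mathcal T)$. Lemma 4.1, applied to $r^{2n}\mu$, gives $B$ of degree at most $m'$ with $\|B\|_\mu\le r^{-n}\sqrt{m'+1}$. Apply Lemma 5.1(a) with $h=z^{2n}B$ if $|p|>r$, and with $h=B$ if $|p|<r$. At every far pole we obtain
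$$|B(p)|\max(r,|p|)^{2n}\le e^{-L+O(\log L)} .$$

Let $\nu$ count the zeros of $B$, and let $\tau=n$. For each pole that is not far, add to $\nu$ an atom of mass $L/\log((1-\rho)/\eta)$ at the nearest point of the circle. Then $V(p)\ge L-O(\log L)$ at every pole.

If $r>\rho$, move the atoms radially to $|z|=\rho$. This does not decrease $V$ at the poles. Indeed,
$$1-|\varphi_\zeta(p)|^2=\frac{(1-|p|^2)(1-|\zeta|^2)}{|1-\bar\zeta p|^2},$$
and differentiation shows that this is nonincreasing in $|\zeta|$ along each ray, for $|\zeta|\ge|p|$. By (1) and Lemma 5.1(b),
$$\Gamma_G\,(L-O(\log L))\le m+O(\log L)+\frac{dL}{\log((1-\rho)/\eta)} .$$
Let $L\to\infty$ and then $\eta\to0$.

*Case (ii).* Write $a=\prod_i(1-z/z_i)$, with $|z_i|>r$. On the circle $|a|\le2^\delta$, so $\mathcal T\ge\lambda'4^{-\delta}\operatorname{diag}(r^{2k})_{k\ge0}$. Since $\xi_{m+1}\le1$,
$$\lambda'r^{2m}\le4^\delta.\tag{7}$$

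Let $P=\prod_i(z-rz_i/|z_i|)$. The inequality $|1-e^{i\theta}|\le2|1-xe^{i\theta}|$, valid for $0\le x\le1$, gives $|P|\le2^\delta|a|$ on the circle. Hence $\|z^jP\|_\mu\le4^\delta r^{j-m}$. Moreover $\|P\|\le2^\delta$, and $|P(p)|\ge\eta^\delta$ at far poles.

Apply Lemma 5.1(a) with $h=z^{m+n}P$ if $|p|>r$, and with $h=P$ if $|p|<r$. At every far pole,
$$\max(r,|p|)^{m+n}\le e^{-L+o(L)} .$$
Take $\eta<(\rho-\rho_0)/2$. If $r\le\rho-\eta$, a pole of modulus $\rho$ is far. Otherwise a pole of modulus $\rho_0$ is far. In both cases $(\rho-\eta)^{m+n}\le e^{-L+o(L)}$. Since $n\le m+O(\log L)$ by Lemma 5.1(b), the claim follows by letting $\eta\to0$.

*Case (i).* Now $|z_i|\ge1$. Take a pole with $|p|=\rho$, and $h=z^mq_pa$ in (5). Then
$$|\Lambda(h)|\ge|c_p|(1-\rho)^\delta\rho^m,\qquad|\langle h,f\rangle|\le C2^\delta e^{-L},$$
and
$$\langle h,f\rangle_\mu=\lambda'\sum_{j=m}^{m+d-1}r^{2j}\,[z^mq_p]_j\,\overline{[f/a]_j}.$$
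The coefficients of $f/a$ are dominated by those of $e^{-L}(1-z)^{-\delta-1}$. Thus $|[f/a]_j|\le e^{-L}\binom{j+\delta}{\delta}=e^{-L+o(L)}$ for $j=O(L)$. Using (7) we conclude that $\rho^m\le e^{-L+o(L)}$. ∎

## 6 Kernels attaining the bounds

In this section constants may also depend on a fixed $\eta>0$. In each case we construct kernels with
$$b(\mathcal T)\le e^{-L+o(L)},\qquad m(\mathcal T)\le(\Gamma+\eta)L+o(L).\tag{8}$$

### 6.1 Narrow bandwidth

**Proposition 6.1.** *Property (8) can be achieved:*

*(i) with $\Gamma=1/\log(1/\rho)$, for any prescribed real $a$ of degree $\delta=o(L)$ with $a(0)=1$ and no zeros in $|z|<1$;*

*(ii) with $\Gamma=1/(2\log(1/\rho))$, in $\mathsf B_d$.*

*Proof.* (i) Take $r=\rho$, $k=\lceil L/\log(1/\rho)\rceil$ and $\lambda'=4^\delta\rho^{-2k}$. On the circle $(1-\rho)^\delta\le|a|\le2^\delta$. Hence $\mathcal T$ lies between $\operatorname{diag}(\rho^{2(j-k)})_{j\ge0}$ and $e^{O(\delta)}$ times this matrix. Therefore $m(\mathcal T)\le k+o(L)$ and
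$$b(\mathcal T)^2\le\langle(I+\mathcal T)^{-1}g,g\rangle\le\sum_j[g]_j^2\min(1,\rho^{2(k-j)})\le k^{O(1)}\rho^{2k}.$$

(ii) Fix $r\in(\rho,\bar r)$ close to $\rho$. Take $\lambda'=e^L$ and
$$a(z)=\prod_p(1-pz/r^2),$$
with the poles repeated according to multiplicity. The series $\sum_k\Lambda(az^k)w^k$ is a rational function of $w$ whose denominator divides $\prod_p(1-pw)$. Hence
$$f(z)=a(z)\sum_{k\geq0}\Lambda(az^k)(z/r^2)^k$$
is a polynomial, independent of $L$. For $h\in H^2$,
$$\int h\bar f\,\frac{d\omega}{|a|^2}=\sum_k[h/a]_k\,\Lambda(az^k)=\Lambda(h),$$
because the Taylor series of $h/a$ converges uniformly near the poles. Thus $g=\mathcal T(e^{-L}f)$, and (2) bounds $b(\mathcal T)$. Finally, $m(\mathcal T)=L/(2\log(1/r))+O(1)$. ∎

### 6.2 Logarithmic bandwidth

We first put a nearly optimal solution of (1) in a convenient form. Call a pole *inner* if $|p|<r$ and *outer* if $|p|>r$.

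**Lemma 6.1.** *For every $\eta>0$ there are $r<\bar r$, different from every pole modulus, a conjugation-symmetric $\nu$ with bounded density on $|z|=r$, and $\tau\ge0$, such that $|\nu|+\tau\le\Gamma_G+\eta$ and*
$$\min_{p\ \rm inner}V(p)=1,\qquad V(p)>1\ \text{ at the outer poles.}$$

*Proof.* Take a nearly optimal $(r_0,\nu_0,\tau)$ in (1). By averaging, we may assume that $\nu_0$ is symmetric. For $r>r_0$, let $\nu_r$ be the measure on $|z|=r$ whose density is the Poisson kernel of the disc $|z|<r$ integrated against $\nu_0$. It has the same mass as $\nu_0$, and its density is bounded. Poisson's formula gives
$$U^{\nu_r}(p)=U^{\nu_0}(p)\quad\text{for }|p|\ge r,$$
$$U^{\nu_r}(p)=\int\log\left|\frac{1-\bar p\zeta}{r-\bar p\zeta/r}\right|d\nu_0(\zeta)\quad\text{for }|p|\le r.$$

Let $v(r)$ be the minimum of $V$ over the poles, for the triple $(r,\nu_r,\tau)$. It is continuous on $(r_0,\bar r)$, and $\liminf_{r\downarrow r_0}v(r)\ge1$ by Fatou's lemma. At the outer poles $V$ is unchanged, hence at least $1$.

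If $v<1$ somewhere, choose $r$, not a pole modulus, with $v(r)$ slightly less than $1$. Otherwise choose any $r\in(\rho,\bar r)$, for which there are no outer poles. In both cases divide $\nu_r$ and $\tau$ by $v(r)$. ∎

**Proposition 6.2.** *Property (8) can be achieved with $\Gamma=\Gamma_G$ in $\mathsf B_\delta$, with $\delta=O(L)$.*

*Proof.* Take $(r,\nu,\tau)$ from Lemma 6.1, and let $n=\lceil\tau L\rceil$. The idea is to use one inner mode to generate a positive spectral density, and to absorb the other modes as small perturbations of it.

*Step 1: spectral lines.* Let $X$ consist of the points of the upper half circle at which the cumulative mass of $\nu$ equals $(j-\frac12)/L$, for $1\le j\le|\nu|L/2$, together with their conjugates. Then $X$ has at most $|\nu|L$ points, and they are at least $c/L$ apart for some $c>0$.

The product $B=\prod_{\zeta\in X}\varphi_\zeta$ has real coefficients. At each pole, $|B(p)|=e^{-LU^\nu(p)+o(L)}$, and each derivative of $\log B$ is $O(L)$.

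Let $z$ be on the circle and let $\zeta$ be the nearest point of $X$. The $j$-th nearest of the other points is at distance at least $c'j/L$ from $z$. Since $j!\ge(j/e)^j$,
$$|(B/\varphi_\zeta)(z)|\ge e^{-O(L)}.\tag{9}$$

*Step 2: a dominant inner pole.* Write $\Lambda(h)=\sum_{p,i}c_{p,i}h^{(i)}(p)$, and split it as $\Lambda_{\rm in}+\Lambda_{\rm out}$ according to the type of pole. Let $p_*$ maximize $|B|$ among the inner poles, and let $k+1$ be its multiplicity.

By Hermite interpolation we choose a real polynomial $\psi$, of bounded degree and with coefficients $O(L^{2/3})$, and a sign, such that $E=\pm Be^\psi$ has the following properties:

- $\psi(p)=-L^{2/3}$ at the inner poles other than $p_*,\bar p_*$, and $\operatorname{Re}\psi(p_*)=0$;
- $x=E'(p_*)/E(p_*)$ satisfies $|x|\ge L^{2/3}$, which is achieved by taking $\psi'(p_*)\in\{0,2L^{2/3}\}$;
- $A=c_{p_*,k}E(p_*)x^k$ is positive, which is achieved through the sign if $p_*$ is real, and through $\operatorname{Im}\psi(p_*)$ otherwise.

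Then $|e^{\pm\psi}|\le e^{o(L)}$ on the closed unit disc. By Lemma 6.1,
$$A=|B(p_*)|\,e^{o(L)}=r^{-2n}e^{-L+o(L)},\qquad A\le e^{o(L)}.\tag{10}$$
The derivatives of $\log E$ at $p_*$ of order at least two are $O(L)=o(|x|^2)$. Hence $E^{(i)}(p_*)=E(p_*)x^i(1+o(1))$ for $i\le k$.

*Step 3: a positive density.* Define the real numbers
$$s_j=\Lambda_{\rm in}(Ez^j)+\mathbf 1_{\{j<2n\}}\Lambda_{\rm out}(Ez^j),$$
and let
$$w(re^{i\theta})=s_0+2\sum_{j\ge1}s_jr^{-j}\cos j\theta .$$
Then $\int z^jw\,d\omega=s_j$.

Put $H_\theta(z)=(re^{i\theta}+z)/(re^{i\theta}-z)$. By Step 2, the inner poles contribute to $w$ the amount
$$\operatorname{Re}\Lambda_{\rm in}(EH_\theta)=A\Big(\sum_{p\in\{p_*,\bar p_*\}}\operatorname{Re}H_\theta(p)+o(1)\Big),$$
uniformly in $\theta$. Here $\operatorname{Re}H_\theta(p)$ is a Poisson kernel, bounded above and away from zero.

An outer pole contributes at most
$$e^{o(L)}|B(p)|(|p|/r)^{2n}=r^{-2n}e^{-LV(p)+o(L)},$$
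which is $o(A)$ because $V(p)>1$. Thus $A/C\le w\le CA$ for large $L$. The same exponent bounds the omitted terms, so for $v\in H^2$,
$$\Big|\Lambda(Ev)-\int vw\,d\omega\Big|=\Big|\sum_{j\ge2n}[v]_j\Lambda_{\rm out}(Ez^j)\Big|\le e^{-L+o(L)}\|v\|.\tag{11}$$

*Step 4: the kernel.* Let $\Omega$ be the set of points of the circle at distance at least $e^{-2L}$ from $X$. Its complement has $\omega$-measure at most $e^{-L}$, and $|E|\ge e^{-O(L)}$ on $\Omega$ by (9). With $R>0$ to be chosen, define
$$\mu=e^L\,\frac{w}{|E|^2}\,\mathbf 1_\Omega\,\omega+R\sum_{\zeta\in X}\delta_\zeta,\qquad f=e^{-L}E ,$$
where $\delta_\zeta$ is the unit mass at $\zeta$.

By (10), $\|h\|_\mu^2\le e^{o(L)}\|h\|^2$ on $z^nBH^2$. This space has codimension at most $|\nu|L+n$. Hence $m(\mathcal T)\le(|\nu|+\tau)L+o(L)$.

Every $h\in BH^2$ can be written as $Ev$ with $\|v\|\le e^{o(L)}\|h\|$, and then $\langle h,f\rangle_\mu=\int_\Omega vw\,d\omega$. By (10) and (11), the projection of $g-\mathcal Tf$ onto $BH^2$ has norm at most $e^{-L+o(L)}$.

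The orthogonal component has the form $\sum_{\zeta\in X}\alpha_\zeta k_\zeta$. It does not depend on $R$, since $f$ vanishes on $X$, and its norm is at most $e^{O(L)}$. Pairing it with $B/\varphi_\zeta$ and using (9) gives $|\alpha_\zeta|\le e^{O(L)}$. Moreover $\mathcal T\ge Rk_\zeta k_\zeta^*$ implies $\|(I+\mathcal T)^{-1}k_\zeta\|\le R^{-1/2}$. Taking $R=e^{CL}$ with $C$ large, and using (2), we obtain $b(\mathcal T)\le e^{-L+o(L)}$. Notice that $|\mu|\le e^{O(L)}$.

*Step 5: a banded inverse.* The measure $\mu$ has infinite support. The Yule–Walker equations therefore give $\tilde\mu=\lambda'\omega/|a|^2$, with $\mathcal K_a\in\mathsf B_\delta$, having the same moments as $\mu$ up to order $\delta$; see [13]. This is the maximum entropy extension.

The $(j,k)$ entry of $\mathcal T-\tilde{\mathcal T}$, with $j,k\geq0$, vanishes for $|j-k|\le\delta$. Otherwise it is at most $2|\mu|r^{j+k}$ in modulus. Hence $\|\mathcal T-\tilde{\mathcal T}\|\le1/2$ for some $\delta=O(L)$. The resolvent identity gives $b(\tilde{\mathcal T})\le2b(\mathcal T)$. Weyl's inequality and Lemma 4.1 give $m(\tilde{\mathcal T})\le m(\mathcal T)+O(1)$. ∎

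### 6.3 Proof of Theorem 3.1

Apply Propositions 6.1 and 6.2 with $L=(\frac12+\eta)\log N$. By Proposition 4.1, $b_S^2=o(1/N)$ and $m_S\le(\Gamma+\eta)L+o(L)$. Inserting these in (3) and letting $\eta\to0$ gives the upper bounds.

Conversely, take kernels whose error is within $1/N$ of the infimum. Their error is $O(\log N/N)$, so (3) gives $m_S=O(\log N)$ and $b_S\le N^{-1/2+o(1)}$. By Proposition 4.1, $b(\mathcal T)\le e^{-L}$ with $L=(\frac12-o(1))\log N$. Propositions 5.1 and 4.1 then give $m_S\ge(\Gamma-o(1))(\log N)/2$, and (3) concludes the proof. ∎

## 7 Conclusions

Under Assumptions 1 and 2, and with the decay rate bounded away from one, we have determined to first order how much can be gained by shaping the stationary part of a kernel. Raising the order of TC or DC, while keeping it $o(\log N)$, leaves the leading term of the best error unchanged. The benefits observed in [5] at a finite data length are therefore not reflected in this term. Freeing the prefilter gains a factor of exactly two. Any further gain requires a bandwidth at least of order $\log N$, and it stops at the positive constant (1).

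The kernels of Section 6 use the true system. They prove that the bounds are sharp, but they are not tuning methods. The lower bounds extend to data-driven selection from $N^{o(1)}$ candidates. We make no claim about tuning over a continuum, or about kernels that mix several decay rates.
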